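# Optimal Inapproximability of Experimental Design for Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that is not determined by observational data can be identified through experiments, and one would like these experiments to be as cheap as possible. Akbari, Etesami and Kiyavash showed that the cheapest design is hard to approximate within a factor $(1-o(1))\ln|V|$, where $V$ is the set of observed variables. We show that the true threshold is polynomial, and we determine its exponent. For every $\varepsilon>0$, the problem is NP-hard to approximate within $|V|^{1-\varepsilon}$, even with a single outcome variable and unit costs. For arbitrary queries and costs, it is NP-hard to approximate within $|V|^{2-\varepsilon}$. Polynomial-time algorithms match both exponents. The main step is a new reduction to the minimum satisfying assignment problem for monotone circuits. It raises the NP-hardness factor for circuits of size $\sigma$ from $\sigma^{o(1)}$ to $\sigma^{1-\varepsilon}$.

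## 1 Introduction

Predicting the outcome of an intervention is a basic task in the empirical sciences. When some variables are hidden, the observational distribution and the causal graph may leave this outcome undetermined. The obstructions are graphical structures called *hedges* (Shpitser and Pearl, 2006). Data from experiments can remove them, and Lee et al. (2020) and Kivva et al. (2022) characterized the collections of experiments that suffice for a given query.

Akbari, Etesami and Kiyavash (2022) asked for the cheapest such collection. They proved that the problem is NP-hard, and that it has no $(1-o(1))\ln|V|$ approximation unless NP has quasi-polynomial-time algorithms. They also gave an approximation algorithm based on hitting sets, which may take exponential time. Elahi et al. (2024) obtained much faster exact solvers through satisfiability and integer programming, and Maringgele and Etesami (2026) studied a version for partial identification. To our knowledge, the logarithmic lower bound has not been improved. In particular, a logarithmic approximation in polynomial time had not been excluded.

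We approach the question through the *minimum monotone satisfying assignment* (MMSA) problem (Goldwasser and Motwani, 1997; Alekhnovich et al., 2001). It asks for the fewest inputs that must be set to one to satisfy a circuit of AND and OR gates. For circuits of size $\sigma$, Dinur and Safra (2004) proved NP-hardness of approximation within $2^{\log^{1-o(1)}\sigma}$. The PCP of Dinur et al. (2015) improves this to $\sigma^{1/(\log\log\sigma)^{O(1)}}$; see Hirahara (2022). The polynomial factors that we are aware of need a stronger assumption or a different problem. Charikar et al. (2016) obtained $\sigma^{1/3-\varepsilon}$ under an average-case conjecture, and Chlamtáč et al. (2023) sketched an integrality gap of $\sigma^{1-\varepsilon}$. Umans (1999) used dispersers to prove polynomial-factor NP-hardness for circuits that may contain negations and are only promised to accept a monotone set. Our simulation of circuits by hedges does not allow negations, so we need such a bound for AND/OR circuits themselves.

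Gaps for AND/OR circuits have also been created by hashing. Marx (2013) takes a conjunction over a perfect hash family, so that soundness needs only one hash function without collisions. Guruswami et al. (2026) recently sharpened the parameters of his reduction. Its size is exponential in the weight of the intended solution. We borrow the conjunction over hash functions, but we hash partial assignments of a formula instead of input positions. The size is then polynomial.

Our contributions are the following.

- We prove that minimum-cost intervention design is NP-hard to approximate within $|V|^{1-\varepsilon}$, for one outcome variable and unit costs. The reduction is deterministic and does not use the PCP theorem.
- We prove that MMSA is NP-hard to approximate within $\sigma^{1-\varepsilon}$.
- For general queries and costs, we prove NP-hardness of approximation within $|V|^{2-\varepsilon}$.
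- We give simple algorithms showing that the exponents for intervention design are optimal, as summarized below.

| Target | Costs | NP-hard factor | Polynomial-time factor |
|---|---|---|---|
| one c-component | unit or arbitrary | $\lvert V\rvert^{1-\varepsilon}$ | $\lvert V\rvert$ |
| arbitrary | unit | $\lvert V\rvert^{1-\varepsilon}$ | $O(\lvert V\rvert\log\lvert V\rvert)$ |
| arbitrary | arbitrary | $\lvert V\rvert^{2-\varepsilon}$ | $\lvert V\rvert^{2}$ |

## 2 Terminology & Problem Description

We follow the notation of Akbari et al. (2022). A *semi-Markovian graph* $\mathcal G$ on $V$ has directed edges, which form no directed cycle, and bidirected edges, which stand for hidden common causes. The subgraph induced by $X\subseteq V$ is $\mathcal G_{[X]}$. It is a *c-component* if its bidirected edges connect all of $X$. For $S\subseteq V$ we write $Q[S]=P(S\mid do(V\setminus S))$. We put $[n]=\{1,\dots,n\}$.

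**Definition 1 (Hedge).** Suppose $\mathcal G_{[S]}$ is a c-component. A set $F\supsetneq S$ is a *hedge* for $Q[S]$ if $\mathcal G_{[F]}$ is a c-component and every vertex of $F$ has a directed path to $S$ in $\mathcal G_{[F]}$. We denote by $\mathbf{ID}_1(S)$ the family of sets $A\subseteq V\setminus S$ that meet every hedge for $Q[S]$.

The family $\mathbf{ID}_1(S)$ contains $V\setminus S$ and is closed under taking supersets within $V\setminus S$. Membership can be tested in time $O(|V|^3)$ by the hedge hull algorithm (Akbari et al., 2022, Algorithm 1).

### 2.1 Problem Description

An instance consists of $\mathcal G$, a nonempty target $S\subseteq V$, and a cost $\mathbf C(v)\ge0$ for every vertex. Costs are additive. A set $A$ costs $\mathbf C(A)=\sum_{v\in A}\mathbf C(v)$, and a collection $\mathbf A$ of sets costs $\sum_{A\in\mathbf A}\mathbf C(A)$. The collection is *feasible* if $Q[S]$ is identifiable from $\{Q[V\setminus A]:A\in\mathbf A\}$. The *minimum-cost intervention problem* asks for a feasible collection of least cost, and we denote this cost by $\mathrm{OPT}$.

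We use identifiability only through the following criterion.

**Fact 1** (Lee et al., 2020; Kivva et al., 2022; in this form, Elahi et al., 2024, Proposition 1). *Let $S_1,\dots,S_k$ be the vertex sets of the maximal c-components of $\mathcal G_{[S]}$. A collection is feasible if and only if it contains a member of $\mathbf{ID}_1(S_i)$ for every $i\in[k]$.*

Section 3 treats the case $k=1$, where $\mathrm{OPT}=\min\{\mathbf C(A):A\in\mathbf{ID}_1(S)\}$. Section 4 treats arbitrary $k$. All proofs are in Appendix A.

## 3 Single C-component Identification

### 3.1 Hardness

Our main result is that it is hard to tell whether very few variables suffice or a nearly linear number is needed.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances with $S=\{s\}$ and*
$$\mathrm{OPT}\le |V|^{\varepsilon}$$
*from instances with $S=\{s\}$ and*
$$\mathrm{OPT}\ge |V|^{1-\varepsilon}.$$
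*This holds under either one of the following restrictions.*

*(a) Every vertex has cost one.*

*(b) The costs are integers between $1$ and $|V|$, the vertex $s$ has exactly one parent, and the bidirected edges form a spanning tree.*

In case (b), the query is the effect $P(s\mid do(z))$ of a single treatment $z$ on its child. By contrast, Akbari et al. (2022) solve the problem in polynomial time when the directed edges also form a tree.

**Corollary 1.** *Fix $\varepsilon>0$, and consider instances with $|S|=1$ and unit costs. There is no polynomial-time $|V|^{1-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$. There is no polynomial-time approximation within $|V|/2^{(\log|V|)^{2/3+\varepsilon}}$ unless NP has quasi-polynomial-time algorithms.*

The proof has three steps. Section 3.2 simulates monotone circuits by hedges. Section 3.3 builds a circuit whose gap is nearly linear in its number of inputs. Section 3.4 makes the gap nearly linear in the size of the whole instance.

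### 3.2 Monotone Circuit Formulation

An experimenter can intervene on any vertex, including those that represent gates. We therefore allow any node of a circuit to be forced to one.

**Definition 2 (Monotone circuit).** A *monotone circuit* $D$ is a sequence of nodes, one of which is the output. Each node is an input, a constant $0$, a constant $1$, or an AND or OR gate whose two *operands* are earlier nodes. The *size* of $D$ is its number of nodes.

Given a set $B$ of nodes, evaluate $D$ as follows. Nodes in $B$ have value $1$, inputs outside $B$ have value $0$, and all other nodes are evaluated as usual. The set $B$ *activates* $D$ if the output has value $1$. An activating set that consists of inputs is *accepted*.

Let $\mu(D)$ be the least size of an accepted set, with $\mu(D)=\infty$ if there is none. This is the MMSA objective. For positive integer node costs $w$, let $\nu(D,w)$ be the least cost of an activating set.

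Given $(D,w)$, we define a graph $\mathcal G_D$. Its vertices are the nodes of $D$, a companion $v'$ for each OR gate $v$, and two more vertices $z$ and $s$. It has the edges $z\to s$ and $z\leftrightarrow v_{\rm out}$, where $v_{\rm out}$ is the output. Each node contributes the following edges.

| Node $v$ | Directed edges | Bidirected edges |
|---|---|---|
| input or constant $0$ | $v\to z$ | $v\leftrightarrow s$ |
| constant $1$ | none | $v\leftrightarrow s$ |
| $u_1\wedge u_2$ | $v\to u_1,\ v\to u_2$ | $v\leftrightarrow s$ |
| $u_1\vee u_2$ | $v\to u_1,\ v'\to u_2$ | $v\leftrightarrow v'\leftrightarrow s$ |

The costs are $\mathbf C(v)=\mathbf C(v')=w(v)$, $\mathbf C(z)=w(v_{\rm out})$ and $\mathbf C(s)=1$. The directed edges are acyclic, the bidirected edges form a spanning tree, and $s$ has one parent and no children. A hedge for $Q[\{s\}]$ serves as a certificate that the output is $0$.

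**Lemma 1.** *The instance $(\mathcal G_D,\{s\},\mathbf C)$ has $\mathrm{OPT}=\nu(D,w)$. The total cost of its vertices is at most $4\sum_v w(v)$.*

Costs can then be removed by duplicating vertices.

**Lemma 2.** *Consider an instance with $S=\{s\}$, positive integer costs and $\mathbf C(s)=1$. Replace each vertex $v$ by $\mathbf C(v)$ copies of cost one. Replace each edge by all edges of the same type and direction between the copies of its endpoints. The new instance has the same optimum.*

### 3.3 Creating the Gap

Throughout, $\varphi$ is a 3-CNF formula on $n$ variables, some of which may be unused. It has at least one clause and no repeated clauses, so its length is polynomial in $n$.

Following the approach of Umans (1999), we represent a string $x\in\{0,1\}^n$ by a small subset $\Gamma(x)$ of a universe $U$. For $T\subseteq U$, define its *list*
$$\Lambda(T)=\{x\in\{0,1\}^n:\Gamma(x)\subseteq T\}.$$
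We need the list to be short even when $T$ is large. The codes of Parvaresh and Vardy (2005) have this property. The next lemma and its proof are a simplified form of the analysis of Guruswami, Umans and Vadhan (2009).

**Lemma 3.** *Let $n,h,t$ be positive integers, let $q>nht$ be a prime, and let $U=\mathbb F_q^t$. There is a map $\Gamma$ from $\{0,1\}^n$ to the nonempty subsets of $U$ of size at most $q$ such that*
$$|T|<h^t\quad\Longrightarrow\quad|\Lambda(T)|<h^t .$$
*For each $u\in U$, a Boolean circuit that decides from $x$ whether $u\in\Gamma(x)$ can be built in time $q^{O(1)}$.*

We would like a circuit that reads $T$ and searches $\Lambda(T)$ for a satisfying assignment. The difficulty is to do this without negations. Write $x^{(i)}=x_1\cdots x_i0^{n-i}$. We will require that every $x^{(i)}$ be in the list. Candidates can then be extended one bit at a time and pruned after each step, as in the algorithms of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). The next result, which is the core of the paper, carries out this search monotonically.

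**Proposition 1.** *Suppose we are given $\varphi$, a positive integer $L$, a nonempty set $U$, and a map $\Gamma:\{0,1\}^n\to 2^U$. Suppose $\Gamma$ is specified by Boolean circuits of size at most $\beta$ that decide whether $u\in\Gamma(x)$, one for each $u\in U$. In time polynomial in $n$, $L$, $|U|$ and $\beta$, we can build a monotone circuit $D$ with input set $U$, whose output is a gate, such that the following hold for every $T\subseteq U$.*

*(i) If some satisfying assignment $x$ of $\varphi$ has $x^{(1)},\dots,x^{(n)}\in\Lambda(T)$, then $D$ accepts $T$.*

*(ii) If $|\Lambda(T)|\le L$ and $D$ accepts $T$, then such an assignment exists.*

We now describe the circuit. It keeps the candidates in hash tables, using the usual double-rail encoding (Goldschlager, 1977).

**Registers.** A *register* consists of $2n$ wires indexed by $[n]\times\{0,1\}$. We identify its value with the set $R$ of indices whose wires carry $1$. A string $x$ is stored as $\langle x\rangle=\{(j,x_j):j\in[n]\}$, and an unoccupied register has value $\emptyset$. The union of two registers takes $2n$ OR gates. The operation $\mathrm{flip}_i$ exchanges the wires $(i,0)$ and $(i,1)$ and takes no gates.

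**Tests.** A Boolean circuit for a function $f$ on $\{0,1\}^n$ gives a monotone circuit $\hat f$ on a register, of proportional size, with $\hat f(\langle x\rangle)=f(x)$. To obtain it, read $x_j$ from the wire $(j,1)$ and $\neg x_j$ from the wire $(j,0)$, and compute every gate together with its complement by De Morgan's laws. Let $f_u(x)=1$ exactly when $u\notin\Gamma(x)$, and let $T_u$ be the input that indicates $u\in T$. Put
$$\mathrm{Test}(R,T)=\bigwedge_{u\in U}\bigl(T_u\vee\hat f_u(R)\bigr).$$
This is a monotone circuit in $R$ and $T$, and
$$\mathrm{Test}(\langle x\rangle,T)=1\iff x\in\Lambda(T).\tag{1}$$
Let $\hat\varphi$ be the formula $\varphi$ with each literal replaced by its wire. Then $\hat\varphi(\langle x\rangle)=\varphi(x)$ and $\hat\varphi(\emptyset)=0$.

**Tables.** Fix a prime $p$ with $2n^2L^2<p\le4n^2L^2$. For $r\in\mathbb F_p$, define the hash function
$$H_r(x)=\sum_{j=1}^n x_jr^{j-1}\in\mathbb F_p,$$
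where $r^0=1$. The circuit $D$ is Algorithm 1 with its loops unrolled. Line 5 is implemented by taking the AND of each wire with the test.

> **Algorithm 1.** The monotone circuit $D$ on input $T\subseteq U$.
>
> 1. **for** each $r\in\mathbb F_p$:
> 2. &emsp; $R^r_{0,0}\gets\langle0^n\rangle$, and $R^r_{0,a}\gets\emptyset$ for $a\in\mathbb F_p\setminus\{0\}$
> 3. &emsp; **for** $i=1,\dots,n$ and each $a\in\mathbb F_p$:
> 4. &emsp;&emsp; $M^r_{i,a}\gets R^r_{i-1,a}\cup\mathrm{flip}_i\bigl(R^r_{i-1,\,a-r^{i-1}}\bigr)$
> 5. &emsp;&emsp; $R^r_{i,a}\gets M^r_{i,a}$ if $\mathrm{Test}(M^r_{i,a},T)=1$, and $R^r_{i,a}\gets\emptyset$ otherwise
> 6. **return** $\bigwedge_{r\in\mathbb F_p}\bigvee_{a\in\mathbb F_p}\hat\varphi(R^r_{n,a})$

When two candidates collide, their register holds the union of their encodings, which encodes no string. By monotonicity, this can only favor acceptance. A valid assignment therefore survives for every $r$. On the other hand, if the list is short, some $r$ produces no collisions, and its table is exact. The conjunction in line 6 makes use of this $r$ without having to find it.

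Applying Proposition 1 to the map of Lemma 3 gives the first gap.

**Lemma 4.** *Let $t\ge1$ and $n\ge2t$. Given $\varphi$, we can build in time $n^{O(t^2)}$ a monotone circuit $D$ whose output is a gate and whose number of inputs $m$ satisfies $n^{t^2}\le m\le n^{t^2+2t}$, such that*

- *$\mu(D)\le n^{t+3}$ if $\varphi$ is satisfiable;*
- *$\mu(D)\ge n^{t^2}$ if $\varphi$ is unsatisfiable.*

*The constant in the $O(\cdot)$ is absolute.*

### 3.4 From Inputs to Vertices

Two obstacles remain. The circuit of Lemma 4 has far more gates than inputs, and forcing a gate must be made expensive. We remove both by composing the circuit with itself, a standard way to amplify gaps (cf. Alekhnovich et al., 2001). Each round multiplies the number of inputs by $m$, while the overhead of the gates is paid essentially once.

Let $D_0$ be a single input of cost one. To form $D_j$, take $D$, give each of its non-input nodes the cost $m^j$, and replace each of its $m$ inputs by the output of a separate copy of $D_{j-1}$. The copies keep their costs. Denote the resulting cost function by $w_j$.

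**Lemma 5.** *Let $D$ have size $\sigma$ and $m\ge1$ inputs, and let its output be a gate. For every $j\ge1$,*
$$\mu(D_j)=\mu(D)^j,\qquad \nu(D_j,w_j)=\min\{\mu(D),m\}^j,\qquad\sum_v w_j(v)\le j\sigma m^j .$$

We can now state the complete reduction. Theorem 1 and Corollary 1 follow by choosing $t$.

**Proposition 2.** *There is an absolute integer constant $c\ge4$ with the following property. Let $t\ge1$, $n\ge2t$ and $N=n^{t^3+ct^2}$. Given $\varphi$, we can build in time $N^{O(1)}$ an instance with exactly $N$ vertices and target $\{s\}$, in which $s$ has no children and*

- *$\mathrm{OPT}\le n^{4t^2}\le N^{c/t}$ if $\varphi$ is satisfiable;*
- *$\mathrm{OPT}\ge n^{t^3}\ge N^{1-c/t}$ if $\varphi$ is unsatisfiable.*

*The instance can be made to satisfy either one of the restrictions (a) and (b) of Theorem 1.*

The same circuits determine the approximation exponent of MMSA, for which the ratio $\sigma$ is trivial.

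**Corollary 2.** *For every $\varepsilon\in(0,1/2)$, given a monotone circuit $D$ of size $\sigma$ with no constant nodes, it is NP-hard to distinguish $\mu(D)\le\sigma^\varepsilon$ from $\mu(D)\ge\sigma^{1-\varepsilon}$.*

### 3.5 A Matching Approximation Algorithm

The familiar threshold rule for monotone covering problems attains the exponent of Theorem 1. Sort $V\setminus S$ by nondecreasing cost, and return the shortest prefix that belongs to $\mathbf{ID}_1(S)$.

**Proposition 3.** *If $\mathcal G_{[S]}$ is a c-component, the threshold rule runs in polynomial time and returns a set of cost at most $|V|\cdot\mathrm{OPT}$.*

## 4 General Subset Identification

When $\mathcal G_{[S]}$ has several maximal c-components, identifying one of them may require an intervention on another. The two then need separate experiments, and a variable used in both is paid for twice. This second source of hardness multiplies the first.

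**Theorem 2.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with $\mathrm{OPT}\le|V|^\varepsilon$ from instances with $\mathrm{OPT}\ge|V|^{2-\varepsilon}$. This holds even if $\mathcal G_{[S]}$ has no edges and the costs are integers between $0$ and $|V|^2$. Consequently, for every $\varepsilon>0$, there is no polynomial-time $|V|^{2-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$.*

### 4.1 Graph Coloring Formulation

Let $\mathcal G_0$ be a unit-cost instance with $N$ vertices, target $\{s\}$ and optimum $\mathrm{OPT}_0$, in which $s$ has no children. Let $V_0$ be the set of its vertices other than $s$. Let $\mathcal H$ be an undirected graph on $[k]$, with chromatic number $\chi(\mathcal H)$. Starting from the subgraph of $\mathcal G_0$ induced by $V_0$, we build a new instance.

- For each $i\in[k]$, add a vertex $s_i$ of cost $0$. Give it the same parents and bidirected neighbors in $V_0$ as $s$.
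- For each $i\in[k]$, add vertices $a_i,b_i$ of cost $kN$, with the edges $b_i\to a_i\to s_i$ and $b_i\leftrightarrow s_i$.
- For each edge $\{j,i\}$ of $\mathcal H$ with $j<i$, add $s_j\to a_i$ and $a_i\leftrightarrow s_j\leftrightarrow b_i$.

The target is $S=\{s_1,\dots,s_k\}$, which spans no edges. A topological order of $V_0$ followed by $b_1,a_1,s_1,\dots,b_k,a_k,s_k$ shows that the graph is acyclic.

**Lemma 6.** *This instance has $N-1+3k$ vertices, and its optimum is $\chi(\mathcal H)\cdot\mathrm{OPT}_0$.*

Theorem 2 follows by combining Lemma 6 with Proposition 2 and the hardness of coloring (Zuckerman, 2007).

### 4.2 Matching Approximation Algorithms

Treating the c-components separately attains the exponent of Theorem 2. With unit costs, sharing experiments among c-components brings the exponent back to one.

**Proposition 4.** *Suppose $\mathcal G_{[S]}$ has $k$ maximal c-components. In deterministic polynomial time, we can find a feasible collection of cost*

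*(i) at most $k|V|\cdot\mathrm{OPT}$, for arbitrary costs;*

*(ii) at most $(1+8\ln k)|V|\cdot\mathrm{OPT}$, for unit costs.*

## 5 Concluding Remarks

Assuming $\mathrm P\ne\mathrm{NP}$, we determined the best exponent of $|V|$ in the approximation ratio for minimum-cost intervention design. It is one for a single c-component or for unit costs, and two in general. The problem is thus much harder than hitting an explicit family of sets, because hedges can express an arbitrary monotone computation. Useful guarantees must rely on further structure, such as the random graph models studied by Akbari et al. (2022). Our circuits have depth at least linear in $n$, so the argument does not give polynomial hardness for monotone formulas or for circuits of bounded depth.

## Appendix A. Proofs

The proofs follow the order of the main text, except that each theorem is proved after the results it relies on. All primes that we use exist by Bertrand's postulate and are small enough to be found by exhaustive search.

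### A.1 Results of Section 3

**Proof of Lemma 1.** Let $W=\sum_vw(v)$. The total vertex cost is at most $2W+w(v_{\rm out})+1\le4W$.

*$\mathrm{OPT}\le\nu(D,w)$.* Let $B$ activate $D$, and suppose some hedge $F$ for $Q[\{s\}]$ avoids $B$. Every vertex of $F\setminus\{s\}$ has a child in $F$. Since the bidirected edges form a tree, $F$ also contains the tree path from each of its vertices to $s$.

We show by induction along $D$ that every node $v\in F$ has value $0$ under $B$. Note that $v\notin B$.

- If $v$ is an input or a constant $0$, its value is $0$.
- The node $v$ is not a constant $1$, because such a node has no child.
- If $v=u_1\wedge u_2$, one of its children $u_1,u_2$ is in $F$. That operand has value $0$, and so does $v$.
- If $v=u_1\vee u_2$, its only child $u_1$ is in $F$. The tree path from $v$ to $s$ passes through $v'$, so $v'$ and its only child $u_2$ are in $F$. Both operands have value $0$, and so does $v$.

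Since $F\ne\{s\}$, it contains a parent of $s$, which must be $z$. The tree path from $z$ to $s$ passes through $v_{\rm out}$. Thus $v_{\rm out}\in F$, and the output is $0$. This contradiction shows that $B\in\mathbf{ID}_1(\{s\})$.

*$\nu(D,w)\le\mathrm{OPT}$.* Define a cost-preserving map $\pi$ from $V\setminus\{s\}$ to the nodes by $\pi(v)=\pi(v')=v$ and $\pi(z)=v_{\rm out}$. Let $A\in\mathbf{ID}_1(\{s\})$. The set $\pi(A)$ costs at most $\mathbf C(A)$, so it suffices to show that it activates $D$.

Suppose it does not. Let $Z$ be the set of nodes of value $0$ under $\pi(A)$. Then $v_{\rm out}\in Z$ and $Z\cap\pi(A)=\emptyset$. Put
$$F=\{s,z\}\cup Z\cup\{v':v\in Z\text{ is an OR gate}\}.$$
We have $\pi(F\setminus\{s\})\subseteq Z$, so $F$ avoids $A$. The set $F$ contains the tree path from each of its vertices to $s$, so $\mathcal G_{[F]}$ is a c-component.

Each AND gate in $Z$ has an operand in $Z$, each OR gate in $Z$ has both operands in $Z$, and $Z$ contains no constant $1$. Hence every vertex of $F\setminus\{s\}$ has a child in $F$. By acyclicity, every vertex of $F$ has a directed path to $s$ inside $F$. Thus $F$ is a hedge that avoids $A$, a contradiction. ∎

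**Proof of Lemma 2.** The new graph is acyclic, since a directed cycle would project to a closed directed walk. Let $A'$ be a set of its vertices with $s\notin A'$. Let $A$ be the set of original vertices all of whose copies lie in $A'$. Then $|A'|\ge\mathbf C(A)$.

Suppose a hedge of the original graph avoids $A$. Choose a copy outside $A'$ for each of its vertices. These copies induce an isomorphic subgraph, so they form a hedge that avoids $A'$.

Conversely, suppose a hedge of the new graph avoids $A'$. Its projection avoids $A$, and it properly contains $\{s\}$ because $s$ has only one copy. Directed and bidirected paths project to walks of the same type, so the projection is a hedge.

Hence $A'$ meets all hedges if and only if $A$ does. Every $A\subseteq V\setminus\{s\}$ arises from a set $A'$ with $|A'|=\mathbf C(A)$, so the optima agree. ∎

**Proof of Lemma 3.** For prime $q$, an irreducible polynomial of degree $n$ over $\mathbb F_q$ can be found deterministically in time polynomial in $n$ and $q$ (Shoup, 1990). Let $E\in\mathbb F_q[\xi]$ be such a polynomial. For $x\in\{0,1\}^n$ and $0\le i<t$, put
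$$g_x=\sum_{j=1}^nx_j\xi^{j-1},\qquad g_{x,i}=g_x^{\,h^i}\bmod E,$$
and define
$$\Gamma(x)=\bigl\{(g_{x,0}(y),\dots,g_{x,t-1}(y)):y\in\mathbb F_q\bigr\}.$$
Then $1\le|\Gamma(x)|\le q$. Since $n,h,t<q$, the set $\Gamma(x)$ can be computed in time $q^{O(1)}$. The standard simulation of algorithms by circuits gives the required Boolean circuits.

Let $|T|<h^t$. The polynomials in $t$ variables with degree less than $h$ in each variable form a space of dimension $h^t$ over $\mathbb F_q$. Some nonzero member $\Psi$ of this space therefore vanishes on $T$.

Let $x\in\Lambda(T)$. The univariate polynomial $\Psi(g_{x,0},\dots,g_{x,t-1})$ vanishes on all of $\mathbb F_q$ and has degree at most $t(h-1)(n-1)<q$, so it is zero. Reducing modulo $E$ shows that $g_x$, as an element of the field $\mathbb F_q[\xi]/(E)$, is a root of
$$\Psi^*(Z)=\Psi\bigl(Z,Z^h,\dots,Z^{h^{t-1}}\bigr).$$
By uniqueness of base-$h$ expansions, distinct monomials of $\Psi$ give distinct powers of $Z$. So $\Psi^*$ is nonzero and has degree less than $h^t$. Distinct strings $x$ give distinct field elements $g_x$. Therefore $|\Lambda(T)|<h^t$. ∎

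**Proof of Proposition 1.** Algorithm 1 uses $O(np^2)$ registers and tests, and $p^2$ copies of $\hat\varphi$. Conjunctions and disjunctions of many terms are written as trees of binary gates. The result is a monotone circuit whose output is a gate, and it can be built in the stated time.

Fix $T$, and let $e_i$ be the $i$th unit vector. Define $X_0=\{0^n\}$ and, for $i\in[n]$,
$$Y_i=X_{i-1}\cup\{x\oplus e_i:x\in X_{i-1}\},\qquad X_i=Y_i\cap\Lambda(T).$$
By induction, $X_i$ is the set of strings $x$ with $x=x^{(i)}$ and $x^{(1)},\dots,x^{(i)}\in\Lambda(T)$. The hypothesis of (i) thus says that $X_n$ contains a satisfying assignment. Note that the sets $X_i$ and $Y_i$ do not depend on $r$.

Every $x\in X_{i-1}$ has $x_i=0$, and hence
$$H_r(x\oplus e_i)=H_r(x)+r^{i-1},\qquad\langle x\oplus e_i\rangle=\mathrm{flip}_i(\langle x\rangle).\tag{2}$$

*Claim 1. For all $r$, all $0\le i\le n$ and all $x\in X_i$, we have $\langle x\rangle\subseteq R^r_{i,H_r(x)}$.*

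For $i=0$ this is line 2. Let $i\ge1$, $x\in X_i$ and $a=H_r(x)$. There is $y\in X_{i-1}$ with $x=y$ or $x=y\oplus e_i$. In both cases the induction hypothesis, (2) and line 4 give $\langle x\rangle\subseteq M^r_{i,a}$. By (1), $\mathrm{Test}(\langle x\rangle,T)=1$. By monotonicity, $\mathrm{Test}(M^r_{i,a},T)=1$. So $R^r_{i,a}=M^r_{i,a}\supseteq\langle x\rangle$, which proves the claim.

If $x\in X_n$ satisfies $\varphi$, then Claim 1 and the monotonicity of $\hat\varphi$ give $\hat\varphi(R^r_{n,H_r(x)})=1$ for every $r$. This proves (i).

Call $r$ *good* if $H_r$ is injective on each of $Y_1,\dots,Y_n$.

*Claim 2. If $|\Lambda(T)|\le L$, a good $r$ exists.*

Each $X_i$ has at most $L$ elements, so each $Y_i$ contains fewer than $2L^2$ unordered pairs. For $x\ne y$, the difference $H_r(x)-H_r(y)$ is a nonzero polynomial in $r$ of degree less than $n$. It has fewer than $n$ roots. The number of values of $r$ that are not good is therefore at most $n\cdot2L^2\cdot n<p$.

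*Claim 3. If $r$ is good, then for all $0\le i\le n$ and all $a$,*
$$R^r_{i,a}=\bigcup\{\langle x\rangle:x\in X_i,\ H_r(x)=a\},$$
*and this union has at most one term.*

For $i=0$ this is line 2. For $i\ge1$, the induction hypothesis, (2) and line 4 give
$$M^r_{i,a}=\bigcup\{\langle x\rangle:x\in Y_i,\ H_r(x)=a\}.$$
This union has at most one term because $r$ is good. If it has none, then $M^r_{i,a}=\emptyset$, and $R^r_{i,a}=\emptyset$ whatever the test returns. If its one term is $\langle x\rangle$, then by (1) line 5 keeps it exactly when $x\in\Lambda(T)$, that is, when $x\in X_i$. This proves the claim.

Now suppose that $|\Lambda(T)|\le L$ and $D$ accepts $T$. Take a good $r$. By line 6, $\hat\varphi(R^r_{n,a})=1$ for some $a$. Since $\hat\varphi(\emptyset)=0$, Claim 3 gives $R^r_{n,a}=\langle x\rangle$ for some $x\in X_n$. Then $\varphi(x)=1$, which proves (ii). ∎

**Proof of Lemma 4.** Put $h=n^t$ and $L=h^t=n^{t^2}$. Choose a prime $q$ with $nht<q\le2nht$. Since $2t\le n$, we have $n^t\le q\le n^{t+2}$. Apply Proposition 1 to the map $\Gamma$ of Lemma 3.

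The number of inputs is $m=q^t$, which lies in the stated range. Each of $n$, $L$, $|U|$ and $\beta$ is $n^{O(t^2)}$ with an absolute constant, and so is the running time.

If $x$ satisfies $\varphi$, then $T=\bigcup_{i=1}^n\Gamma(x^{(i)})$ is accepted by Proposition 1(i). Its size is at most $nq\le n^{t+3}$.

If $\varphi$ is unsatisfiable and $|T|<L$, then $|\Lambda(T)|<L$ by Lemma 3. By Proposition 1(ii), $T$ is not accepted. ∎

**Proof of Lemma 5.** Write $\mu=\mu(D)$ and $\nu_j=\nu(D_j,w_j)$, so that $\mu(D_0)=\nu_0=1$. Call a node of $D_j$ a *top node* if it lies in none of the $m$ copies of $D_{j-1}$.

A set with no top node activates $D_j$ exactly when the copies that it activates correspond to a set of inputs accepted by $D$. The copies are disjoint. Hence $\mu(D_j)=\mu\cdot\mu(D_{j-1})$, and the least cost of an activating set with no top node is $\mu\nu_{j-1}$. Both quantities are infinite if $\mu=\infty$.

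A set containing a top node costs at least $m^j$, and the output alone is an activating set of this cost. Therefore
$$\nu_j=\min\{m^j,\ \mu\nu_{j-1}\}.$$
If $\mu$ is finite, then $\mu\le m$ and induction gives $\nu_j=\mu^j$. Otherwise $\nu_j=m^j$.

The total cost $W_j$ satisfies $W_0=1$ and $W_j=mW_{j-1}+(\sigma-m)m^j$. Thus $W_j=m^j\bigl(1+j(\sigma-m)\bigr)\le j\sigma m^j$ for $j\ge1$. ∎

**Proof of Proposition 2.** Take $D$ from Lemma 4, and let $\sigma=n^{O(t^2)}$ be its size. Apply Lemma 1 to $(D_t,w_t)$. By Lemma 5, the resulting instance has
$$\mathrm{OPT}=\min\{\mu(D),m\}^t.$$
If $\varphi$ is satisfiable, this is at most $n^{t^2+3t}\le n^{4t^2}$. Otherwise it is at least $n^{t^3}$, because both $\mu(D)$ and $m$ are at least $n^{t^2}$.

The total vertex cost is at most
$$4t\sigma m^t\le n^2\cdot n^{O(t^2)}\cdot n^{t^3+2t^2}\le n^{t^3+ct^2}=N\tag{3}$$
for a suitable absolute integer $c\ge4$. In particular, there are at most $N$ vertices, and each costs at most $N$. For restriction (b), keep this instance. For restriction (a), apply Lemma 2, which gives a unit-cost instance with at most $N$ vertices and the same optimum. In both cases $s$ has no children.

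Add vertices of cost one until there are exactly $N$, joining each to $s$ by a bidirected edge and to nothing else. They have no children, so they lie in no hedge and do not change the optimum. In case (b), the bidirected edges still form a spanning tree.

All steps take time $N^{O(1)}$. Finally, $N\ge n^{t^3}$ gives $n^{4t^2}\le n^{ct^2}\le N^{c/t}$, and hence $n^{t^3}=N/n^{ct^2}\ge N^{1-c/t}$. ∎

**Proof of Theorem 1.** Fix an integer $t\ge c/\varepsilon$. Given an instance of 3-SAT, add unused variables until $n\ge2t$, and apply Proposition 2. Since $t$ is constant, the reduction takes polynomial time. ∎

**Proof of Corollary 1.** For the first statement, we may assume $\varepsilon<1$. Apply Theorem 1(a) with $\varepsilon/3$. The ratio between the two thresholds is $|V|^{1-2\varepsilon/3}>|V|^{1-\varepsilon}$.

For the second statement, fix a positive integer $a$ with $(2a+1)/(3a+1)<2/3+\varepsilon$. Apply Proposition 2 with $t=\lceil(\log n)^a\rceil$, which satisfies $n\ge2t$ for large $n$. Then $\log N=\Theta((\log n)^{3a+1})$, so the reduction takes quasi-polynomial time. The ratio between the thresholds is $N/n^{(c+4)t^2}$, and
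$$\log n^{(c+4)t^2}=O\bigl((\log n)^{2a+1}\bigr)=o\bigl((\log N)^{2/3+\varepsilon}\bigr).$$
For large $n$, the stated approximation would therefore decide whether $\varphi$ is satisfiable. ∎

**Proof of Corollary 2.** Fix an integer $t\ge c/\varepsilon$, and take $D$ and $D_t$ as in the proof of Proposition 2. Let $D'$ be the OR of the output of $D_t$ with the conjunction of all its $m^t$ inputs. By Lemma 5, $\mu(D')=\min\{\mu(D),m\}^t$.

Every $\Gamma(x)$ is nonempty, so $\Lambda(\emptyset)=\emptyset$, and $D$ does not accept $\emptyset$ by Proposition 1(ii). Hence $D'$ computes a nonconstant function. Its constant nodes can then be eliminated by propagation, keeping all inputs and adding no nodes.

By (3), the size $\sigma'$ of the resulting circuit satisfies $n^{t^3}\le m^t\le\sigma'\le N$. If $\varphi$ is satisfiable, then $\mu(D')\le n^{4t^2}\le(\sigma')^{\varepsilon}$. Otherwise $\mu(D')\ge n^{t^3}\ge(\sigma')^{1-\varepsilon}$. ∎

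**Proof of Proposition 3.** The rule makes at most $|V|$ membership tests. If it returns the empty set, it is optimal. Otherwise let $v_1,\dots,v_j$ be the returned prefix. The set $\{v_1,\dots,v_{j-1}\}$ is not in $\mathbf{ID}_1(S)$, and so neither is any of its subsets. Every member of $\mathbf{ID}_1(S)$ therefore contains a vertex of cost at least $\mathbf C(v_j)$. The returned set costs at most $j\,\mathbf C(v_j)\le|V|\cdot\mathrm{OPT}$. ∎

### A.2 Results of Section 4

**Proof of Lemma 6.** The vertex count is immediate. Put
$$P_i=\{s_j:j<i\text{ and }\{j,i\}\text{ is an edge of }\mathcal H\}.$$

*Claim. A set $A\subseteq V_0\cup S$ belongs to $\mathbf{ID}_1(\{s_i\})$ if and only if $s_i\notin A$, $P_i\subseteq A$, and $A\cap V_0$ meets every hedge for $Q[\{s\}]$ in $\mathcal G_0$.*

The first condition is part of the definition of $\mathbf{ID}_1$. The second is necessary because $\{s_i,b_i,s_j,a_i\}$ is a hedge for $Q[\{s_i\}]$ whenever $s_j\in P_i$. The third is necessary because $V_0\cup\{s_i\}$ induces a copy of $\mathcal G_0$.

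Conversely, assume the three conditions, and suppose a hedge $F$ for $Q[\{s_i\}]$ avoids $A$. Let $K=V_0\cup\{s_i,a_i,b_i\}$. Every parent of a vertex of $K$ lies in $K\cup P_i$. Since $F$ avoids $P_i$ and all its vertices have directed paths to $s_i$ inside $F$, we get $F\subseteq K$. All bidirected neighbors of $a_i$ lie in $P_i$, so $a_i\notin F$. The only child of $b_i$ is $a_i$, so $b_i\notin F$. Thus $F$ is a hedge in the copy of $\mathcal G_0$, contradicting the third condition. This proves the claim.

Take an optimal set $A_0$ for $\mathcal G_0$ and an optimal coloring of $\mathcal H$. For each color class $I$, use the experiment $A_0\cup\{s_j:j\notin I\}$. By the claim, it belongs to $\mathbf{ID}_1(\{s_i\})$ for all $i\in I$. By Fact 1,
$$\mathrm{OPT}\le\chi(\mathcal H)\cdot\mathrm{OPT}_0<kN.$$

An optimal collection therefore uses no vertex $a_i$ or $b_i$. Assign to each $i$ a member $A(i)\in\mathbf{ID}_1(\{s_i\})$ of this collection. If $j<i$ are adjacent in $\mathcal H$, then $s_j\in A(i)\setminus A(j)$, so $A(i)\ne A(j)$. Hence at least $\chi(\mathcal H)$ distinct members are assigned. By the claim, each costs at least $\mathrm{OPT}_0$. ∎

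**Proof of Theorem 2.** We use the theorem of Zuckerman (2007) in its gap form: for every $\delta\in(0,1/2)$, given a graph $\mathcal H$ on $\kappa$ vertices, it is NP-hard to distinguish $\chi(\mathcal H)\le\kappa^\delta$ from $\chi(\mathcal H)\ge\kappa^{1-\delta}$.

To balance the sizes in Lemma 6, we use the lexicographic product $\mathcal H[\mathcal J]$. It replaces each vertex of $\mathcal H$ by a copy of $\mathcal J$ and completely joins the copies of adjacent vertices. For $\kappa\ge2$,
$$\frac{\chi(\mathcal H)\chi(\mathcal J)}{1+\ln\kappa}\le\chi(\mathcal H[\mathcal J])\le\chi(\mathcal H)\chi(\mathcal J).\tag{4}$$
Bounds of this kind are well known (cf. Linial and Vazirani, 1989), and we recall the argument. The upper bound follows by coloring with pairs of colors. For the lower bound, take a proper coloring of the product with $g$ colors. For each color, the vertices of $\mathcal H$ whose copies use it form an independent set. Each vertex lies in at least $\chi(\mathcal J)$ of these $g$ sets. Draw $\ell=\lceil(g/\chi(\mathcal J))\ln\kappa\rceil$ of them independently and uniformly. A given vertex is missed with probability at most $(1-\chi(\mathcal J)/g)^\ell<1/\kappa$, so some draw covers all vertices. Since $g\ge\chi(\mathcal J)$, we get $\chi(\mathcal H)\le\ell\le(g/\chi(\mathcal J))(1+\ln\kappa)$.

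Fix $\delta\le\varepsilon/4$ with $1/\delta$ a positive integer, and put $t=c/\delta$. Let $\mathcal H$ be an instance of the gap coloring problem. We may assume that $\kappa$ exceeds any fixed constant, since smaller instances can be solved directly.

By the Cook–Levin theorem, we can build in polynomial time a 3-CNF formula $\varphi$ that is satisfiable exactly when $\chi(\mathcal H)\le\kappa^\delta$. After padding, it has $n=\kappa^d\ge2t$ variables for a constant integer $d$. Proposition 2 gives a unit-cost instance $\mathcal G_0$ with
$$N=\kappa^{\lambda}\text{ vertices},\qquad \lambda=d(t^3+ct^2).$$
Define $\mathcal H_1=\mathcal H$ and $\mathcal H_{j+1}=\mathcal H[\mathcal H_j]$. The graph $\mathcal H_\lambda$ also has $N$ vertices. Apply Lemma 6 to $\mathcal G_0$ and $\mathcal H_\lambda$. The resulting instance has $|V|=4N-1$ and costs in $\{0,1,N^2\}$, and it is built in polynomial time.

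If $\chi(\mathcal H)\le\kappa^\delta$, then $\varphi$ is satisfiable and $\mathrm{OPT}_0\le N^\delta$. By (4), $\chi(\mathcal H_\lambda)\le N^\delta$. So $\mathrm{OPT}\le N^{2\delta}\le|V|^\varepsilon$.

If $\chi(\mathcal H)\ge\kappa^{1-\delta}$, then $\varphi$ is unsatisfiable and $\mathrm{OPT}_0\ge N^{1-\delta}$. By (4), for large $\kappa$,
$$\chi(\mathcal H_\lambda)\ge\Bigl(\frac{\kappa^{1-\delta}}{1+\ln\kappa}\Bigr)^{\lambda}\ge N^{1-2\delta}.$$
Once $N^\delta\ge16$, this gives $\mathrm{OPT}\ge N^{2-3\delta}\ge(4N)^{2-4\delta}\ge|V|^{2-\varepsilon}$.

The statement about approximation follows by using this gap with $\varepsilon/3$ in place of $\varepsilon$. ∎

**Proof of Proposition 4.** (i) Apply the threshold rule to each $S_i$, and return the resulting sets. By Fact 1, this collection is feasible, and the cheapest member of each $\mathbf{ID}_1(S_i)$ costs at most $\mathrm{OPT}$. By Proposition 3, each of the $k$ sets costs at most $|V|\cdot\mathrm{OPT}$.

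(ii) If $\{\emptyset\}$ is feasible, return it. Otherwise choose a prime $p$ with $2|V|<p\le4|V|$. For $a,b\in\mathbb F_p$ and $\theta\in[p]$, call an index $i\in[k]$ *spared* if $(ai+b)\bmod p<\theta$. Define the candidate experiment
$$A_{a,b,\theta}=V\setminus\bigcup_{i\text{ spared}}S_i .$$
Say that it *serves* $i$ if it belongs to $\mathbf{ID}_1(S_i)$. The algorithm repeatedly selects, among these $p^3$ candidates, one that serves the most indices not yet served. It stops when all indices are served.

For the analysis, let $A_i^*$ be a smallest member of $\mathbf{ID}_1(S_i)$, and put $\tau=\max_i|A_i^*|$. Then $1\le\tau\le\min\{\mathrm{OPT},|V|\}$. Take $\theta=\lfloor p/(2\tau)\rfloor\ge1$ and $\rho=\theta/p$, so that $1/(4\tau)\le\rho\le1/(2\tau)$. For uniformly random $a$ and $b$, the indices are spared pairwise independently, each with probability $\rho$.

The set $A_i^*$ meets at most $\tau$ of the sets $S_j$, and it does not meet $S_i$. Suppose $i$ is spared and none of those indices $j$ is. Then $A_i^*\subseteq A_{a,b,\theta}\subseteq V\setminus S_i$, so the candidate serves $i$. This event has probability at least
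$$\rho-\tau\rho^2\ge\frac\rho2\ge\frac1{8\tau}.$$

By averaging, each round serves at least a $1/(8\tau)$ fraction of the remaining indices. The algorithm therefore stops within $\lfloor8\tau\ln k\rfloor+1$ rounds, and its output is feasible by Fact 1. Each experiment costs at most $|V|$, so the total cost is at most $(1+8\tau\ln k)|V|\le(1+8\ln k)|V|\cdot\mathrm{OPT}$. ∎
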